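\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Optimal Tail Latency Exponent of Erasure-coded Storage with Independent Read Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Erasure-coded storage systems suffer from long latency tails, and the known bounds on these tails concern particular schedulers. We determine how fast the tail can decay under the best scheduler. Requests are Poisson, and the codes and the placement are arbitrary. Chunk read times are independent and not known in advance. Their distributions may depend on the server and need only have a logarithmic decay rate, possibly zero or infinite. The scheduler may issue redundant reads and may preempt, resume and cancel reads at no cost. We prove that the largest exponential decay rate of the latency tail probability is given by a formula that involves only one request in an empty system, and we construct a policy that attains it. For MDS codes and new-better-than-used read times, such as shifted exponentials, the formula becomes a minimum over cuts. In that setting, probabilistic scheduling loses a factor of at least $n/k$ in the exponent for $(n,k)$ codes on identical servers, and a central first-come first-served queue is optimal whenever the optimal exponent is at most that of every single read.
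\end{abstract}

\section{Introduction}

Large storage systems use erasure codes because they provide reliability with much less space than replication. The cost appears in the latency tail. A file stored with an $(n,k)$ code is assembled from $k$ servers, so one slow or congested server can hold up the whole request \cite{Dean,Source}. The code also gives the scheduler many ways to respond. It can avoid congested servers, read more than $k$ chunks, or abandon a slow read and try elsewhere. An extra read, however, uses capacity that other requests need. The basic question is how small the tail can be made when all these options are used in the best way.

Aggarwal, Al-Abbasi, Fan and Lan \cite{Source} bounded the latency tail for heterogeneous servers and files under \emph{probabilistic scheduling} \cite{Xiang}, which sends each request to a random set of $k$ servers. Their bound decays as $e^{-t_jx}$ at server $j$, provided that
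\begin{equation}
\Lambda_j(M_j(t_j)-1)<t_j, \label{eq:source}
\end{equation}
where $\Lambda_j$ is the arrival rate at the server and $M_j$ is the moment generating function of its read time. Probabilistic scheduling has the best tail index when file sizes are Pareto \cite{Pareto}. The paper \cite{Source} closes by asking when else it is optimal, and how to improve it to an optimal strategy. An answer needs a bound that holds for all schedulers.

Other work on coded storage bounds the mean latency of fork-join queues \cite{Joshi} and of the MDS queue \cite{Lee}. Of the four families of schedulers surveyed in \cite[Table 1.2]{Survey}, only probabilistic scheduling has a tail characterization. For fixed redundancy policies, response times are known for replication with exponential service \cite{Gardner}, and tail indices are known for heavy-tailed service \cite{RBB}. Optimality and near-optimality results for redundancy are proved in \cite{Sun1,Sun2} under aging assumptions on the service time, and the throughput of adaptive replication is bounded in \cite{JK}. In the large deviations literature, first-come first-served (FCFS) is known to have the best delay exponent on one server \cite{SR}. Exponents are known for multiserver FCFS \cite{SS} and for shortest-queue routing \cite{FM}, and there are optimal controls for queue-length and loss criteria in several networks \cite{VL,AGS,BKQ}. To our knowledge, the best latency exponent of a coded system has not been determined, even for the shifted exponential model of \cite{Source}.

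In this paper, we determine this exponent for Poisson requests, independent read times, and free preemption and cancellation. Give server $j$ a price $t_j\ge0$ per unit time. Let $G_i(t)$ be the least value of $\E\exp(\sum_jt_jT_j)$ with which one request for file $i$ can be served in an empty system, where $T_j$ is the time used on server $j$. If file $i$ is requested at rate $\lambda_i$, the optimal exponent is
\begin{equation}
\theta^*=\inf\Big\{\sum_jt_j:\ \sum_i\lambda_i(G_i(t)-1)>\sum_jt_j\Big\}. \label{eq:main}
\end{equation}
Thus the separate conditions \eqref{eq:source} are replaced by one condition for the whole system. An adversary spreads the exponent over the servers as prices, and each request responds to the prices as cheaply as it can. No queue state appears in the formula.

There are three difficulties. (i) The upper bound must cover policies that interleave many requests and use what they learn from one to decide about another. (ii) The cheapest way to serve a request is adaptive and depends on $t$, and a real scheduler is not told which $t$ describes the rare event in progress. (iii) The exponent $\theta^*$ can exceed that of every individual read, so slow requests must be run in parallel without wasting capacity. We handle (i) by a product inequality for interleaved requests, and (ii) and (iii) by a backpressure rule on the states of partly served requests.

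Our contributions are the following.
\begin{itemize}
\item For arbitrary codes, placements and read time distributions in this model, no policy has an exponent above $\theta^*$. If each distribution has a logarithmic decay rate, one policy attains $\theta^*$ (Theorem~\ref{thm:main}).
\item For MDS codes we evaluate $G_i$ explicitly. If read times are also new better than used (NBU), $\theta^*$ is a minimum over cuts, each given by one scalar equation (Theorems~\ref{thm:single} and~\ref{thm:cut}).
\item For MDS codes and NBU read times, we give a condition under which the MDS queue is optimal. We show that probabilistic scheduling never attains a positive $\theta^*$ if every file has a spare chunk and no read time is constant. We also identify nearly optimal placements for large systems of identical servers with a common code (Theorem~\ref{thm:fcfs}, Corollaries~\ref{cor:ps} and~\ref{cor:place}).
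\end{itemize}

Section II describes the model. Section III states the main theorem and proves the upper bound, and Section IV gives the optimal policy. Section V evaluates the exponent and applies it to scheduling and placement. Section VI gives a numerical example, and Section VII concludes.

\section{System Model}

There are $m$ servers and $r$ files. File $i$ is stored on a set $S_i$ of servers. It has a nonempty family $\mathcal R_i$ of nonempty \emph{recovery sets} $R\subseteq S_i$, and reading from all servers of any one recovery set recovers the file. For an $(n_i,k_i)$ MDS code, $|S_i|=n_i$ and $\mathcal R_i$ consists of all $k_i$-subsets of $S_i$. A set $U$ of servers is a \emph{cut} if, for some file, it meets every recovery set.

Requests for file $i$ arrive as independent Poisson processes of rates $\lambda_i>0$, and $\lambda=\sum_i\lambda_i$. The system starts empty. A request $q$ for file $i$ has one \emph{read} $(q,j)$ for each $j\in S_i$. This read finishes once server $j$ has spent time $X_{q,j}\in(0,\infty)$ on it. All read times are independent, and $X_{q,j}$ is distributed as $X_j$. We write $M_j(s)=\E e^{sX_j}$. The request leaves when its finished reads include a recovery set. Its latency is $L_q$, which is infinite if it never leaves.

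A \emph{policy} specifies the service $T_{q,j}(u)\le X_{q,j}$ given to each read by time $u$, as a measurable function of the arrivals, the read times and an independent random seed. Each $T_{q,j}$ starts at zero, is nondecreasing, and grows only while $q$ is present. Each server works at total rate at most one. The policy cannot see the future. Precisely, the schedule on $[0,u]$ is unchanged if we alter the arrivals after $u$, or replace the times of reads unfinished at $u$ by any values above their attained service. This class contains probabilistic scheduling, shortest-queue routing, fork-join and hedged requests. It allows preemption, processor sharing and cancellation. A resumed read keeps its progress and its read time.

The \emph{weighted latency tail probability} and the \emph{tail exponent} of a policy are
\begin{align*}
\bar P(x)&=\limsup_{u\to\infty}\frac{\E\,\#\{q\text{ arriving by }u:\ L_q>x\}}{\lambda u},\\
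\gamma&=\liminf_{x\to\infty}-\frac1x\log\bar P(x).
\end{align*}
For a policy with a steady state, $\bar P(x)$ averages the tail probabilities of the files with weights $\lambda_i/\lambda$, as in \cite{Source}. The policy is held fixed as $x\to\infty$.

To attain the bound we use one regularity assumption.

\smallskip
\noindent\textbf{Assumption (A).} For each $j$, the limit
\[
\alpha_j=\lim_{x\to\infty}-x^{-1}\log\Pr(X_j>x)
\]
exists in $[0,\infty]$.
\smallskip

It holds for shifted exponential, phase-type, gamma, Weibull, lognormal, Pareto and bounded distributions.

\begin{table}[t]
\centering
\caption{Main notation}
\begin{tabular}{cl}
\hline\hline
Symbol & Meaning\\ \hline
$\mathcal R_i$ & Recovery sets of file $i$\\
$M_j,\ \alpha_j$ & Moment generating function and decay rate of $X_j$\\
$t,\ |t|$ & Prices in $[0,\infty)^m$ and their sum\\
$G_i(t)$ & Least cost of one request for file $i$\\
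$\Psi(t)$ & $\sum_i\lambda_i(G_i(t)-1)$\\
$\gamma,\ \theta^*$ & Exponent of a policy, optimal exponent\\
$v,\ o_i$ & State of a request, initial state for file $i$\\
\hline\hline
\end{tabular}
\end{table}

\section{Bound on the Tail Exponent}

Consider a system holding one request for file $i$, with no further arrivals. Let $T=(T_1,\dots,T_m)$ be the times that the servers spend on it. For $t\in[0,\infty)^m$, put $|t|=\sum_jt_j$ and
\[
G_i(t)=\inf\E e^{t\cdot T}\in[1,\infty],\qquad \Psi(t)=\sum_i\lambda_i(G_i(t)-1),
\]
where the infimum is over policies that complete the request almost surely. As in \eqref{eq:main}, let $\theta^*=\inf\{|t|:\Psi(t)>|t|\}$. This is finite, because $G_i(s,\dots,s)\ge\E e^{s\min_jX_j}$ grows exponentially in $s$. The following is our main result.

\begin{theorem}\label{thm:main}
In the model of Section II:
\begin{enumerate}
\item[(a)] every policy has $\gamma\le\theta^*$;
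\item[(b)] under (A), there is a policy with $\gamma=\theta^*$.
\end{enumerate}
\end{theorem}

We first replace continuous service by discrete steps. Fix $\delta>0$ and $t$. The $c$th \emph{probe} of a read with time $X$ succeeds if $X\le c\delta$, and in that case it reveals $X$. A read is \emph{open} until a probe succeeds, and only open reads are probed. The \emph{state} $v$ of a request records its file and, for each read, the number of probes made and whether the read is open. We consider only states of positive probability, and $o_i$ is the initial state for file $i$. A state is \emph{complete} if its successful reads include a recovery set. We write $\E_{v,j}$ for expectation over the state $v'$ obtained by probing read $j$ in state $v$.

A \emph{procedure} chooses probes adaptively and ends with all its requests complete. On finitely many requests it makes finitely many probes, since read times are finite. Let $G_i^\delta(t)$ be the infimum of $\E e^{\delta t\cdot c}$ over procedures for one file-$i$ request, where $c_j$ counts the probes on server $j$. Define $g^0\equiv1$, let $g^H=1$ on complete states, and otherwise let
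\begin{equation}
g^{H+1}(v)=\min_{j\text{ open}}e^{\delta t_j}\,\E_{v,j}\,g^H(v'). \label{eq:bellman}
\end{equation}
The next lemma says that interleaving requests does not reduce their cost. Its first part resembles direct product theorems for decision trees \cite{Drucker}, and its second part is standard dynamic programming \cite{Strauch}.

\begin{lemma}\label{lem:product}
Consider any procedure on finitely many requests $q$, for files $i_q$. Let the vector $c_q^H$ count, by server, the first $H$ probes made on $q$. Then
\begin{equation}
\E\prod_qe^{\delta t\cdot c_q^H}\ge\prod_qg^H(o_{i_q}). \label{eq:product}
\end{equation}
Further, $g^H(o_i)\uparrow G_i^\delta(t)$ as $H\to\infty$, and $G_i^\delta(t)$ is attained by a procedure whose choices depend only on the state.
\end{lemma}

\begin{proof}
At any stage, let $v_q$ be the state of $q$ and $h_q$ its number of probes so far. With the current counts, consider
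\[
\prod_qe^{\delta t\cdot c_q^H}g^{(H-h_q)^+}(v_q).
\]
A probe changes one factor. By independence, its outcome has the law used in \eqref{eq:bellman}, whatever else has been observed. The product is therefore a bounded submartingale. Comparing its initial and final values gives \eqref{eq:product}. In particular, $g^H(o_i)\le G_i^\delta(t)$.

By induction, $g^H$ increases with $H$. Its limit $g$ is a fixed point of \eqref{eq:bellman}, since the minimum and the expectation are over finite sets. Suppose $g(o_i)<\infty$, and always probe a minimizing read. Then $e^{\delta t\cdot c}g(v)$ is a nonnegative martingale, and Fatou's lemma shows that this procedure has expected cost at most $g(o_i)$.
\end{proof}

\begin{lemma}\label{lem:emulate}
Fix a policy and a finite set of requests. Condition on the seed, all arrivals, and the read times of all other requests. There is a procedure for this set which, whenever the policy completes all of its requests, probes each read $(q,j)$ at most $T_{q,j}(\infty)/\delta+1$ times. Consequently,
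\begin{equation}
G_i(t)\le G_i^\delta(t)\le e^{\delta|t|}G_i(t). \label{eq:sandwich}
\end{equation}
\end{lemma}

\begin{proof}
Probe every read once, and then repeat the following. Let $u$ be the first time at which the policy's service on some open read reaches $c\delta$, where $c$ is the current number of probes of that read. No open read finishes by $u$. Hence the schedule on $[0,u]$ is the same for all read times consistent with the probes. The procedure can therefore identify such a read, and it probes that read.

When no such $u$ exists, every read that the policy ever finishes has had a successful probe. If a request is still incomplete, the policy never completes it, and we finish with arbitrary probes. Apart from these, a $(c+1)$st probe is made only if $T_{q,j}(\infty)\ge c\delta$. This proves the first claim and the second inequality in \eqref{eq:sandwich}. The first inequality holds because a probe can be carried out with at most $\delta$ units of service.
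\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $t$ with $\Psi(t)>\theta:=|t|$, and suppose that some policy has $\gamma>\theta$. Then
\[
I=\theta\int_0^\infty e^{\theta y}\bar P(y)\,dy<\infty .
\]
By Lemma~\ref{lem:product} and \eqref{eq:sandwich}, we can choose $\delta$ and then $H$ so that
\[
\psi:=\sum_i\lambda_i\big(e^{-\delta\theta}g^H(o_i)-1\big)>\theta .
\]
Divide time into windows of length $B$. Let $N_w$ be the number of requests arriving in window $w$, and let $D_w$ be their largest latency, with $D_w=0$ if there are none. Apply Lemma~\ref{lem:emulate} to these requests, and put
\[
\Xi_w=\prod_{q\text{ in window }w}e^{\delta t\cdot c_q^H-\delta\theta}.
\]
Using \eqref{eq:product} and averaging over the Poisson arrivals gives $\E\,\Xi_w\ge e^{B\psi}$.

Each server spends at most $B+D_w$ on these requests, so $\Xi_w\le e^{\theta(B+D_w)}$. Also $\Xi_w\le e^{\theta H\delta N_w}$. Thus, for every $x>0$,
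\[
\Xi_w\le e^{\theta B}e^{\theta\min(D_w,x)}+e^{\theta H\delta N_w}1_{\{H\delta N_w>x\}}.
\]
The mean of the last term does not depend on $w$ and tends to zero as $x\to\infty$. For the first term we use
\[
\E e^{\theta\min(D_w,x)}=1+\theta\int_0^xe^{\theta y}\Pr(D_w>y)\,dy.
\]
The upper limit of the averages of $\Pr(D_w>y)$ over $w$ is at most $\lambda B\bar P(y)$. Average over $w$, apply the reverse Fatou lemma on $[0,x]$, and let $x\to\infty$. We obtain
\[
e^{B\psi}\le e^{B\theta}(1+\lambda BI),
\]
which is false for large $B$.
\end{proof}

\section{Algorithm Attaining the Bound}

In this section we assume (A). We also assume $\theta^*>0$, since otherwise every policy is optimal. The policy serves requests in batches. The main task is to clear the arrivals of a window of length $B$ in a time $\mathcal T$ with $\E e^{\theta\mathcal T}<e^{\theta B}$, for any given $\theta\in(0,\theta^*)$. We begin with two consequences of the definition of $\theta^*$.

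\begin{lemma}\label{lem:slack}
For $0<\theta<\theta^*$ there is $\kappa>0$ such that $\Psi(t)\le\theta-2\kappa$ whenever $|t|\le\theta+2\kappa$.
\end{lemma}

\begin{proof}
Fix $\theta'\in(\theta,\theta^*)$, so that $\Psi(t)\le\theta'$ for $|t|\le\theta'$. For $0<a<1$, Jensen's inequality gives $G_i(at)\le G_i(t)^a$. Hence, for $|t|\le a\theta'$, $\Psi(t)$ is at most
\[
\max\Big\{\sum_i\lambda_i(z_i^a-1):\ z_i\ge1,\ \sum_i\lambda_i(z_i-1)\le\theta'\Big\}.
\]
This maximum over a compact set is continuous in $a$. It is strictly less than $a\theta'$, since $z^a-1<a(z-1)$ for $z>1$. Take $a$ slightly larger than $\theta/\theta'$.
\end{proof}

To \emph{rescue} a request is to suspend all other work and run all of its unfinished reads in parallel until it completes. Let $Y$ be the duration of a rescue, and let $Y_0\ge Y$ be the duration if the request had received no earlier service. If $Y>y$, the reads with remaining time greater than $y$ form a cut.

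\begin{lemma}\label{lem:cut}
Every cut $U$ has $\sum_{j\in U}\alpha_j\ge\theta^*$. Hence $\E e^{sY_0}<\infty$ for all $s<\theta^*$.
\end{lemma}

\begin{proof}
Suppose the sum is finite and $U$ meets every recovery set of file $i$. Put $t_j=\alpha_j+\varepsilon$ on $U$ and $t_j=0$ elsewhere. Take the optimal procedure of Lemma~\ref{lem:product}, condition on the read times outside $U$, and follow the branch on which all probes in $U$ fail. This branch never completes, and it makes finitely many probes outside $U$. At each stage, the conditional expected cost of the procedure is at least
\[
\prod_{j\in U}e^{\delta t_jc_j}\Pr(X_j>\delta c_j).
\]
By (A), this tends to infinity along the branch. Thus $G_i(t)=\infty$ by \eqref{eq:sandwich}, and $\theta^*\le|t|$. Let $\varepsilon\to0$. The second claim follows from $\Pr(Y_0>y)\le\sum_{\text{cuts }U}\prod_{j\in U}\Pr(X_j>y)$.
\end{proof}

\subsection{Reduction to finitely many states}

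Fix $\theta$ and $\kappa$ as in Lemma~\ref{lem:slack}. A rescue occupies the whole system, so we charge it at price $\theta$. Let $\mathcal V$ be the finite set of incomplete states with at most $H$ probes, and put $\chi_v=\E[e^{\theta Y}\mid v]$. This is finite by Lemma~\ref{lem:cut}. Let $J(v)$ be the set of open reads if $v$ has fewer than $H$ probes, and let it be empty otherwise. Put $\hat g=1$ on complete states and
\begin{equation}
\hat g(v)=\min\Big\{\chi_v,\ \min_{j\in J(v)}e^{\delta t_j}\E_{v,j}\,\hat g(v')\Big\},\quad v\in\mathcal V. \label{eq:ghat}
\end{equation}
Then $\hat G_i(t)=\hat g(o_i)$ is the least expected cost of at most $H$ probes followed, if necessary, by a rescue.

\begin{lemma}\label{lem:finite}
There are $\delta$, $H$ and $0<\eta\le\kappa\delta/m^2$ such that
\begin{equation}
\sum_i\lambda_i\big(e^{2\eta}\hat G_i(t)-1\big)\le\theta-\kappa\quad\text{if }|t|\le\theta+\kappa. \label{eq:finite}
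\end{equation}
\end{lemma}

\begin{proof}
Let $\varepsilon=\kappa/(2m)$. Since $\hat G_i$ is nondecreasing, it suffices to prove the inequality at the finitely many $t\in(\varepsilon\mathbb Z_{\ge0})^m$ with $|t|\le\theta+3\kappa/2$. For such $t$, let $t^+=t+(\varepsilon,\dots,\varepsilon)$, so that $\Psi(t^+)\le\theta-2\kappa$. We claim that, for each $\delta$,
\begin{equation}
\limsup_{H\to\infty}\hat G_i(t)\le G_i^\delta(t^+). \label{eq:claim}
\end{equation}
The lemma follows from \eqref{eq:claim} and \eqref{eq:sandwich} by taking $\delta$ small, then $H$ large, and then $\eta$ small.

To prove the claim, run the optimal procedure for $t^+$. Rescue the request on the event $\mathcal I$ that it is incomplete after $H$ probes. The complement of $\mathcal I$ contributes at most $G_i^\delta(t^+)$ to the cost. Put $h=H\delta$, and let $c$ count the probes made. On $\mathcal I$ we have $\delta t\cdot c=\delta t^+\cdot c-\varepsilon h$, so
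\begin{equation}
\E[e^{\delta t\cdot c};\mathcal I]\le e^{-\varepsilon h}G_i^\delta(t^+). \label{eq:small}
\end{equation}
It remains to show that $\E[e^{\delta t\cdot c+\theta Y};\mathcal I]\to0$.

Choose $\zeta>0$ with $m\zeta<\theta^*-\theta$ and $\max(\theta,2m)\zeta<\varepsilon$. Let $\mathcal E$ be the event that some read with $\alpha_j=\infty$ has $X_j>\zeta h$. Its probability decays faster than any exponential in $h$. Its contribution is at most $e^{|t|h}\E[e^{\theta Y_0};\mathcal E]$, which tends to zero by H\"older's inequality and Lemma~\ref{lem:cut}.

If $\alpha_j<\infty$, then (A) gives a constant $C$ such that, for all $u\le h$ and $y\ge0$,
\[
\Pr(X_j>u+y\mid X_j>u)\le Ce^{2\zeta h}e^{-(\alpha_j-\zeta)y}.
\]
Outside $\mathcal E$, if $Y>y\ge\zeta h$, there is a cut of reads that all have finite $\alpha_j$ and remaining time above $y$. Remaining times are independent given the state. By Lemma~\ref{lem:cut}, for every $v\in\mathcal V$ and $y\ge\zeta h$,
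\[
\Pr(Y>y,\ \mathcal E^c\mid v)\le C'e^{2m\zeta h}e^{-(\theta^*-m\zeta)y}.
\]
Therefore $\E[e^{\theta Y};\mathcal E^c\mid v]\le e^{\theta\zeta h}+C''e^{2m\zeta h}$, with constants independent of $v$ and $H$. This is $o(e^{\varepsilon h})$, and \eqref{eq:small} completes the proof.
\end{proof}

\subsection{Clearing one batch}

Fix the parameters of Lemma~\ref{lem:finite}. Algorithm~\ref{alg:batch} admits the requests of a batch one at a time, in order of arrival. Let $Q_v$ be the number of admitted requests in state $v\in\mathcal V$, and define the \emph{pressure}
\[
p_v=\eta(Q_v-m)^+,
\]
with $p_v=0$ on complete states. The probing step adapts the backpressure rule of \cite{TE}. It uses $\log\E e^{p_{v'}}$ in place of the mean downstream pressure. The resulting weights act as the prices $t_j$.

\begin{algorithm}[t]
\caption{Clearing a batch}\label{alg:batch}
Start with $Q=0$. Repeatedly perform the first step that applies.

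\smallskip
\textbf{Step 1 (rescue).} If $e^{p_v}>e^\eta\chi_v$ for some $v$, rescue one request in state $v$.

\smallskip
\textbf{Step 2 (admit).} If $\sum_i\lambda_i(e^{p_{o_i}+\eta}-1)\le\theta-\kappa$, admit the next request. If none is left, go to Step 4.

\smallskip
\textbf{Step 3 (probe).} For each server $j$, define $t_j$ by
\[
\delta t_j=\max\Big\{0,\ \max_{v:\,j\in J(v)}\big(p_v-\log\E_{v,j}e^{p_{v'}}\big)\Big\}.
\]
In one slot of length $\delta$, each server with $t_j>0$ probes a request in a maximizing state. Different servers take different requests.

\smallskip
\textbf{Step 4 (finish).} Rescue the remaining requests one at a time, and stop.
\end{algorithm}

Step 3 is feasible, because a maximizing state has $p_v>0$ and hence $Q_v>m$.

\begin{lemma}\label{lem:batch}
Let $\mathcal T$ be the time that Algorithm~\ref{alg:batch} takes on the arrivals of a window of length $B$. Then
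\[
\E e^{\theta\mathcal T}\le Ce^{(\theta-\kappa)B},
\]
where $C$ does not depend on $B$. Further, $\E e^{s\mathcal T}<\infty$ for every $s<\theta^*$.
\end{lemma}

\begin{proof}
We first show that $|t|>\theta+\kappa$ whenever Step 3 is performed. At such a time, for all $v\in\mathcal V$ and $j\in J(v)$,
\[
e^{p_v}\le e^\eta\chi_v,\qquad e^{p_v}\le e^{\delta t_j}\E_{v,j}e^{p_{v'}}.
\]
Backward induction in \eqref{eq:ghat} gives $e^{p_v}\le e^\eta\hat g(v)$, and so $e^{p_{o_i}+\eta}\le e^{2\eta}\hat G_i(t)$. If $|t|\le\theta+\kappa$, then \eqref{eq:finite} shows that Step 2 would have applied.

In particular, every slot makes at least one probe. Each request gets at most $H$ probes and one rescue. So the algorithm stops, and $\mathcal T$ is at most the sum of $H\delta+Y_0$ over the batch. The last claim now follows from Lemma~\ref{lem:cut}.

For the main bound, let $V(Q)=\frac\eta2\sum_v((Q_v-m)^+)^2$. A change $\Delta$ in $Q$ increases $V$ by at most $p\cdot\Delta+\frac\eta2\|\Delta\|_2^2$. Let $u$ be the time elapsed. Let $\sigma\in[0,B]$ be the arrival time within the window of the last admitted request. Initially $\sigma=0$, and we set $\sigma=B$ when Step 2 finds no request. We reveal arrivals only as they are admitted, and claim that
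\begin{equation}
\exp\big(\theta u-(\theta-\kappa)\sigma+V(Q)\big) \label{eq:super}
\end{equation}
is a supermartingale over Steps 1--3. We bound the conditional mean of the factor by which each step multiplies it.

In Step 1, this mean is at most $\chi_ve^{-p_v+\eta/2}\le1$.

In Step 2, put $\nu=\lambda+\theta-\kappa$ and $b=B-\sigma$. The admission condition says that $\sum_i\lambda_ie^{p_{o_i}+\eta}\le\nu$. The unrevealed arrivals are Poisson, so the mean is at most
\[
\int_0^be^{-\nu a}\sum_i\lambda_ie^{p_{o_i}+\eta}\,da+e^{-\nu b}\le1.
\]

In Step 3, the probes have independent outcomes, so $\E e^{p\cdot\Delta}=e^{-\delta|t|}$. Also $\|\Delta\|_2^2\le2m^2$. The mean is at most $\exp(\theta\delta-\delta|t|+\eta m^2)\le1$.

This proves the claim. The process \eqref{eq:super} starts at $1$, and $V\ge0$. By Fatou's lemma, $\E e^{\theta u}\le e^{(\theta-\kappa)B}$ on entry to Step 4. At that moment Step 1 does not apply, so $Q_v\le m+1+\eta^{-1}\log\chi_v$ for every $v$. Step 4 therefore contributes a conditional factor $\prod_v\chi_v^{Q_v}$ that is bounded independently of $B$.
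\end{proof}

\subsection{The optimal policy}

A fixed window length gives any exponent below $\theta^*$. To attain $\theta^*$ itself, we let the parameters depend on the backlog.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $0<\theta_1<\theta_2<\cdots$ tending to $\theta^*$. By Lemma~\ref{lem:batch}, there are increasing lengths $B_\ell\ge\ell$ such that the algorithm for $\theta_\ell$ clears a window of length $B_\ell$ in a time $\mathcal T_\ell$ with $\E e^{\theta_\ell(\mathcal T_\ell-B_\ell)}\le e^{-\theta_\ell}$. By Jensen's inequality,
\begin{equation}
\E e^{s(\mathcal T_\ell-B_\ell)}\le e^{-s},\qquad 0<s\le\theta_\ell. \label{eq:contract}
\end{equation}

Divide the arrivals into consecutive windows. A window is served as soon as it has ended and the previous one has been cleared. Let $D_w$ be the time from the end of window $w$ until it is cleared, with $D_0=0$. Window $w$ has length $B_\ell$ and uses the algorithm for $\theta_\ell$, where $\ell$ is the largest index with $B_\ell^2\le D_{w-1}$. If there is no such index, take $\ell=1$. Then
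\[
D_w=(D_{w-1}-B_\ell)^++\mathcal T_\ell,
\]
where, given $\ell$, the time $\mathcal T_\ell$ is independent of the earlier windows.

Fix $s\in(0,\theta^*)$ and $\ell_0$ with $\theta_{\ell_0}\ge s$. If $D_{w-1}\ge B_{\ell_0}^2$, then $B_\ell\le D_{w-1}$ and \eqref{eq:contract} applies. Otherwise $D_{w-1}$ is bounded and $\ell\le\ell_0$, and the last claim of Lemma~\ref{lem:batch} applies. Thus
\[
\E e^{sD_w}\le e^{-s}\,\E e^{sD_{w-1}}+C_s,
\]
and $\sup_w\E e^{sD_w}<\infty$ for every $s<\theta^*$.

The length $B^{(w)}$ of window $w$ is at most $B_1+\sqrt{D_{w-1}}$. Its number of requests $N_w$ is conditionally Poisson with mean $\lambda B^{(w)}$. Hence every moment of $N_we^{sB^{(w)}}$ is bounded in $w$. H\"older's inequality now gives
\[
\sup_w\E\big[N_we^{s(B^{(w)}+D_w)}\big]<\infty,\qquad s<\theta^*.
\]
Each request in window $w$ has latency at most $B^{(w)}+D_w$, and at most $u/B_1+1$ windows meet $[0,u]$. By Markov's inequality, $\bar P(x)=O(e^{-sx})$ for every $s<\theta^*$. Together with part (a), this gives $\gamma=\theta^*$.
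\end{proof}

\section{Evaluating and Optimizing the Tail Exponent}

\subsection{The cost of one request}

For $s,z\ge0$, consider running one read at price $s$ up to a timeout $\tau$, and paying a factor $z$ if it has not finished. The least expected cost is
\[
f_j(z;s)=\inf_{0\le\tau<\infty}\big\{\E[e^{sX_j};X_j\le\tau]+ze^{s\tau}\Pr(X_j>\tau)\big\}.
\]
This is concave and nondecreasing in $z$, and it lies between $\min(z,1)$ and $z$. Its right derivative is therefore the tail function of a random variable $Z_j(s)\in[1,\infty]$, and
\[
f_j(z;s)=\E\min(z,Z_j(s)).
\]
Take these variables to be independent. The next theorem adapts the surrogate-cost argument for additive costs \cite{DTW,GJSS,CCHS} to exponential costs. Index rules for bandits with exponential utility appear in \cite{DPR}.

\begin{theorem}\label{thm:single}
For every code and all read time distributions,
\begin{equation}
G_i(t)\ge\E\min_{R\in\mathcal R_i}\prod_{j\in R}Z_j(t_j). \label{eq:surrogate}
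\end{equation}
Equality holds for MDS codes. In that case $G_i(t)$ is the expected product of the $k_i$ smallest of the $Z_j(t_j)$, $j\in S_i$.
\end{theorem}

\begin{proof}
We first work with probes. For an open read $j$ in state $v$, let $f_j^v(z)$ be the infimum over $d\ge0$ of the expected cost of making up to $d$ further probes and paying $z$ if all fail. For a successful read, let $f_j^v(z)=\min(z,1)$. As above, $f_j^v(z)=\E\min(z,Z_j^v)$ with independent $Z_j^v\ge1$. For an open read and $z\in[1,\infty]$, conditioning on the first probe gives
\begin{equation}
f_j^v(z)=\min\big\{z,\ e^{\delta t_j}\E_{v,j}f_j^{v'}(z)\big\}. \label{eq:onearm}
\end{equation}
For $K\ge1$, put $\Gamma_K(v)=\E\min_R\prod_{j\in R}\min(Z_j^v,K)$. Given the variables of the reads other than $j$, the minimum over $R$ has the form $b\min(z,Z_j^v)$. Here $b\ge1$ and $z\ge1$ depend only on those other variables. Thus
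\begin{equation}
\Gamma_K(v)=\E[b\,f_j^v(z)]. \label{eq:linear}
\end{equation}
By \eqref{eq:onearm}, $e^{\delta t\cdot c}\Gamma_K(v)$ is a submartingale under any procedure of finite expected cost. It is dominated by $K^m$ times the final cost, and $\Gamma_K=1$ on complete states. Letting $K\to\infty$ gives $G_i^\delta(t)\ge\Gamma_\infty(o_i)$.

Now take an MDS code with $\Gamma_\infty(o_i)<\infty$. Always probe the open read $j$ for which $\xi_j=\operatorname{ess\,inf}Z_j^v$ is smallest. Suppose $k'$ more successes are needed. In \eqref{eq:linear} with $K=\infty$, $z$ is the $k'$th smallest variable among the other open reads, or $\infty$ if there is none. Hence $z\ge\xi_j$. The second term in \eqref{eq:onearm} attains the minimum for all such $z$, because $f_j^v(z)<z$ for finite $z>\xi_j$ and both terms are continuous. So $e^{\delta t\cdot c}\Gamma_\infty(v)$ is a nonnegative martingale, and Fatou's lemma gives $G_i^\delta(t)\le\Gamma_\infty(o_i)$.

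Finally, rounding timeouts up to multiples of $\delta$ shows that $f_j(z;t_j)\le f_j^{o_i}(z)\le e^{\delta t_j}f_j(z;t_j)$ for $z\ge1$. Replace one variable at a time using \eqref{eq:linear}, and let $K\to\infty$. We find that $\Gamma_\infty(o_i)$ lies between the right side of \eqref{eq:surrogate} and $e^{\delta|t|}$ times that quantity. Let $\delta\to0$ and use \eqref{eq:sandwich}.
\end{proof}

A read time $X$ is \emph{NBU} if $\Pr(X>u+y)\le\Pr(X>u)\Pr(X>y)$ for all $u,y\ge0$. The shifted exponential distributions used in \cite{Source} are NBU. For an NBU law, Fekete's lemma shows that (A) holds with $\alpha_j>0$ and that $\Pr(X_j>u)\ge e^{-\alpha_ju}$ for $u>0$. Hence $M_j(s)<\infty$ exactly when $s<\alpha_j$, and $\log M_j$ has an increasing concave inverse $\phi_j:[0,\infty)\to[0,\alpha_j)$.

\begin{corollary}\label{cor:nbu}
For NBU read times and any code,
\[
G_i(t)=\min_{R\in\mathcal R_i}\prod_{j\in R}M_j(t_j).
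\]
\end{corollary}

\begin{proof}
Reading a fixed recovery set gives the upper bound. By \eqref{eq:surrogate}, it suffices to show that $Z_j(s)=M_j(s)$ almost surely. If $s\ge\alpha_j$, then $e^{s\tau}\Pr(X_j>\tau)\ge1$, so $f_j(z;s)=z$ and $Z_j(s)=\infty$. If $s<\alpha_j$, the NBU property gives
\[
\E[e^{sX_j};X_j>\tau]\le M_j(s)e^{s\tau}\Pr(X_j>\tau).
\]
Thus $f_j(M_j(s);s)=M_j(s)$, which means $Z_j(s)\ge M_j(s)$. Letting $\tau\to\infty$ gives $f_j(z;s)\le M_j(s)$ for all $z$, which means $\E Z_j(s)\le M_j(s)$.
\end{proof}

\subsection{A minimum-cut formula}

For an MDS code, a request for file $i$ needs at least
\[
k_i(U)=(k_i-|S_i\setminus U|)^+
\]
chunks from a set $U$. The set $U$ is a cut exactly when some $k_i(U)$ is positive. For a cut $U$ and $y\ge0$, define
\[
A_U(y)=\sum_i\lambda_i(e^{k_i(U)y}-1),\qquad\Phi_U(y)=\sum_{j\in U}\phi_j(y).
\]
The function $A_U-\Phi_U$ is convex, vanishes at $0$ and tends to infinity. Let $y_U\ge0$ be its largest zero, and put $\theta_U=\Phi_U(y_U)$. This is the type of equation that governs a heterogeneous multiserver FCFS queue \cite{SS}, applied here to the servers of $U$ and the chunks they must supply.

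\begin{theorem}\label{thm:cut}
For MDS codes and NBU read times,
\[
\theta^*=\min_{\text{cuts }U}\theta_U.
\]
\end{theorem}

\begin{proof}
For $y>y_U$, put $t_j=\phi_j(y)$ on $U$ and $t_j=0$ elsewhere. Corollary~\ref{cor:nbu} gives $\Psi(t)=A_U(y)>\Phi_U(y)=|t|$. Letting $y\downarrow y_U$ shows that $\theta^*\le\theta_U$.

Conversely, let $|t|<\min_U\theta_U$. We show that $\Psi(t)\le|t|$. Consider the level sets $U(s)=\{j:\log M_j(t_j)>s\}$. Since $\log G_i(t)$ is the sum of the $k_i$ smallest values of $\log M_j(t_j)$ on $S_i$,
\[
\log G_i(t)=\int_0^\infty k_i(U(s))\,ds.
\]
For large $s$, $U(s)=\{j:t_j\ge\alpha_j\}$. This is not a cut, because every cut has $\sum_{j\in U}\alpha_j\ge\theta_U>|t|$. So for each cut $U$, the set $\{s:U(s)=U\}$ has finite length. Write this length as $w_Uy_U$, and put $w=\sum_Uw_U$. Then
\begin{align*}
\log G_i(t)&=\sum_Uw_Uy_Uk_i(U),\\
\log M_j(t_j)&\ge\sum_{U\ni j}w_Uy_U.
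\end{align*}
By concavity of $\phi_j$ and $\phi_j(0)=0$, the second line gives
\[
|t|\ge\frac{\sum_Uw_U\theta_U}{\max(w,1)}.
\]
Since $|t|<\min_U\theta_U$, this forces $w<1$. Convexity of the exponential, applied to the first line, then gives
\[
\Psi(t)\le\sum_Uw_UA_U(y_U)=\sum_Uw_U\theta_U\le|t|.\qedhere
\]
\end{proof}

\subsection{Two standard schedulers}

In the \emph{MDS queue} \cite{Lee}, all requests wait in one line. A free server takes the oldest request for a file it stores that it has not yet served and that has fewer than $k_i$ reads started. There is no preemption, no redundancy and no parameter to tune.

\begin{theorem}\label{thm:fcfs}
For MDS codes and NBU read times, the MDS queue has $\gamma\ge\min(\theta^*,\min_j\alpha_j)$. If $\theta^*\le\min_j\alpha_j$, it therefore has the best exponent among all policies.
\end{theorem}

\begin{proof}
Let $W_j$ be the time until server $j$ finishes its reads for the requests that have already arrived. Later requests do not affect earlier ones. So an arrival for file $i$ adds independent read times to the $k_i$ smallest $W_j$ with $j\in S_i$. Between arrivals, each positive $W_j$ decreases at unit rate.

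Fix $0<\theta<\min(\theta^*,\min_j\alpha_j)$, and take $\kappa$ from Lemma~\ref{lem:slack}. For $\eta>0$, define
\[
F(W)=\max_{t\ge0,\,|t|\le\theta}\Big\{t\cdot W-\frac1\eta\sum_j\int_0^{t_j}\log M_j(s)\,ds\Big\}.
\]
The difference $F(W)-\theta\max_jW_j$ is bounded for $W\ge0$. Since $(\log M_j)'\ge\mu:=\min_j\E X_j>0$, the maximizer $t=t(W)$ is unique, equals $\nabla F(W)$, and is $(\eta/\mu)$-Lipschitz in $W$. The optimality conditions are
\[
\log M_j(t_j)=\eta(W_j-a)^+,
\]
where $a\ge0$, and $a=0$ if $|t|<\theta$. They have three consequences. First, $t_j=0$ when $W_j=0$, so $F$ decreases at rate $|t|$ between arrivals. Second, $|t|=\theta$ outside a bounded set of $W$. Third, the set $R$ chosen by an arrival minimizes $\prod_{j\in R}M_j(t_j)$.

An arrival increases $F$ by at most $\sum_{j\in R}t_jX_j+\eta\|X\|_2^2/(2\mu)$, and also by at most $\theta\max_jX_j$. By Corollary~\ref{cor:nbu}, it multiplies $e^F$ by a factor of mean at most $G_i(t)+\epsilon(\eta)$, where
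\[
\epsilon(\eta)=\E\big[e^{\theta\max_jX_j}\min\{1,\eta\|X\|_2^2/(2\mu)\}\big].
\]
By dominated convergence, we can choose $\eta$ with $\lambda\epsilon(\eta)\le\kappa$. The drift of $e^F$ is then at most
\[
e^F(\Psi(t)+\kappa-|t|)\le-\kappa e^F+C.
\]
Hence $\E e^{\theta\max_jW_j}$ is bounded over time. The latency of a request is at most the value of $\max_jW_j$ on its arrival plus its largest read time. Arrivals are Poisson, so $\bar P(x)=O(e^{-\theta x})$.
\end{proof}

Under probabilistic scheduling, a request for file $i$ is sent to a random $k_i$-subset of $S_i$, chosen independently of everything else, which contains $j$ with probability $\pi_{ij}$. Server $j$ is then an M/G/1 queue with arrival rate $\Lambda_j=\sum_i\lambda_i\pi_{ij}$. The next corollary settles the optimality question of \cite{Source} for the exponent in its shifted exponential model.

\begin{corollary}\label{cor:ps}
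Assume MDS codes and NBU read times, and let a probabilistic scheduler have exponent $\gamma>0$.
\begin{enumerate}
\item[(a)] If $n_i>k_i$ for all $i$ and no $X_j$ is constant, then $\theta^*>\gamma$.
\item[(b)] If the servers are identical, then $\theta^*\ge\gamma\min_in_i/k_i$.
\end{enumerate}
\end{corollary}

\begin{proof}
Each server with $\Lambda_j>0$, viewed alone, has exponent at least $\gamma$. Theorem~\ref{thm:main}(a) with $m=1$ and monotone convergence give
\begin{equation}
\Lambda_j(M_j(\gamma)-1)\le\gamma. \label{eq:ps}
\end{equation}
Fix a cut $U$. By Theorem~\ref{thm:cut}, it suffices to bound $\theta_U$.

(a) We have $|U|\ge2$. Also $U$ contains a server with $\Lambda_j>0$, and this server has $\alpha_j>\gamma$. So there is $y$ with $\Phi_U(y)=\gamma$, and $t_j=\phi_j(y)$ lies in $(0,\gamma)$ for each $j\in U$. For any set $R$ used for file $i$, the Jensen and AM--GM inequalities give
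\begin{align*}
e^{k_i(U)y}&\le\prod_{j\in R\cap U}M_j(t_j)\le\prod_{j\in R\cap U}M_j(\gamma)^{t_j/\gamma}\\
&\le1+\sum_{j\in R\cap U}\frac{t_j}\gamma(M_j(\gamma)-1).
\end{align*}
The middle inequality is strict if $R$ meets $U$. Averaging over $R$, summing over files and using \eqref{eq:ps}, we get $A_U(y)<\gamma=\Phi_U(y)$. Thus $y<y_U$ and $\theta_U>\gamma$.

(b) Put $a=\min_in_i/k_i$ and $u=|U|$. We have
\begin{equation}
k_i(U)\le(k_i/n_i)|S_i\cap U|\le u/a, \label{eq:share}
\end{equation}
so $u\ge a$. Let $y=\log M(a\gamma/u)\le(a/u)\log M(\gamma)$. By convexity and \eqref{eq:share},
\[
e^{k_i(U)y}-1\le\frac{ak_i(U)}u(M(\gamma)-1).
\]
Since $\sum_i\lambda_ik_i(U)\le\sum_{j\in U}\Lambda_j$, inequality \eqref{eq:ps} gives $A_U(y)\le a\gamma=\Phi_U(y)$. Thus $\theta_U\ge a\gamma$.
\end{proof}

\subsection{Placement}

On identical servers with decay rate $\alpha$, a lone request that reads all $n$ chunks in parallel has exponent $(n-k+1)\alpha$. A well-spread placement approaches this value at any fixed load below one.

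\begin{corollary}\label{cor:place}
Let all servers have the same NBU read time $X$ with $\alpha<\infty$, and let all files use an $(n,k)$ MDS code with $n>k$. Fix $\rho<1$ and $0<\theta<(n-k+1)\alpha$. There is $\varepsilon>0$, independent of $m$ and $r$, with the following property. If
\[
\frac kn\,\E[X]\sum_{i:\,j\in S_i}\lambda_i\le\rho,\qquad\sum_{i:\,j,j'\in S_i}\lambda_i\le\varepsilon
\]
for all servers $j\ne j'$, then $\theta\le\theta^*\le(n-k+1)\alpha$.
\end{corollary}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:cut}. A cut $U$ has size $u\ge n-k+1$, so $y=\log M(\theta/u)$ is finite and $\Phi_U(y)=\theta$. A file with $k_i(U)>0$ has at least two chunks in $U$. Using this fact, \eqref{eq:share} and convexity, we obtain
\[
A_U(y)\le\frac{M(\theta/u)^k-1}k\min\Big\{\frac{u\rho}{\E X},\ k\varepsilon u^2\Big\}.
\]
With the first term of the minimum, the bound tends to $\rho\theta$ as $u\to\infty$. It is therefore at most $\theta$ for $u\ge u_0$, for some $u_0$. With the second term, it is at most $\theta$ for all $u<u_0$ once $\varepsilon$ is small. Hence $\theta_U\ge\theta$ for every cut.
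\end{proof}

For example, spreading the demand evenly over all $n$-subsets of the servers at a fixed load makes the pairwise sums $O(1/m)$. Under probabilistic scheduling, \eqref{eq:ps} keeps the exponent below $\alpha$ for every placement.

\section{Numerical Results}

We evaluate Theorem~\ref{thm:cut} for the $(7,4)$ code used in \cite{Source}, on seven identical servers with exponential read times of mean one. The load is $\rho=4\lambda/7$, and the best probabilistic scheduler has exponent $1-\rho$. A cut of size $u\in\{4,\dots,7\}$ has $\theta_U=u(1-1/z)$, where $z>1$ solves
\[
z+z^2+\dots+z^{u-3}=u/\lambda .
\]
Table~\ref{tab:num} lists the results. At loads $0.7$ and $0.9$ we have $\theta^*<1$, so the MDS queue is optimal by Theorem~\ref{thm:fcfs}. Its exponent is about three times that of probabilistic scheduling. At the two lower loads, $\theta^*$ exceeds the exponent of a single read, so an optimal policy must sometimes start more than four reads for a request.

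\begin{table}[ht]
\centering
\caption{Tail exponents for a $(7,4)$ code on seven servers}\label{tab:num}
\begin{tabular}{lcccc}
\hline\hline
Load $\rho$ & 0.1 & 0.5 & 0.7 & 0.9\\ \hline
Best probabilistic scheduler & 0.90 & 0.50 & 0.30 & 0.10\\
Optimal exponent $\theta^*$ & 3.79 & 1.61 & 0.90 & 0.29\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusions}

We have determined the best latency tail exponent of a coded storage system with Poisson requests and independent read times satisfying (A). The optimum is over all schedulers that do not know read times in advance, with free preemption and cancellation. It depends only on the cost of serving one request at given server prices. For MDS codes and NBU read times it is a minimum over cuts, which measures the loss of probabilistic scheduling and gives a criterion for placement.

The results concern the exponent of a fixed policy. The constants in our general policy may be very large, and we do not claim that it performs well at moderate thresholds. We have not treated policies tuned to one deadline, costs of cancellation, or read times that are correlated through a common file size. Extending the formula to these settings, and finding the best prefactor, are natural next problems.

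\end{document}
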